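\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cC}{\mathscr{C}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\cB}{\mathscr{B}}
\newcommand{\cO}{\mathscr{O}}
\newcommand{\rs}[1]{{\upharpoonright}_{#1}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\PV}{\mathrm{PV}}
\newcommand{\U}{\mathrm{U}^1_2}
\newcommand{\num}{\operatorname{num}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\red}{\operatorname{red}}
\newcommand{\tm}{\operatorname{time}}
\newcommand{\spc}{\operatorname{space}}
\newcommand{\clk}{\operatorname{clock}}
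\newcommand{\out}{\operatorname{out}}
\newcommand{\init}{\mathit{init}}
\newcommand{\start}{\mathit{start}}
\newcommand{\Lag}{\mathit{Lag}}
\newcommand{\Diag}{\mathit{Diag}}
\newcommand{\Shift}{\mathit{Shift}}

\title{Modular Dominance Reasoning Is as Strong as\\ the Quantified Propositional Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dominance rule of Bogaerts, Gocht, McCreesh, and Nordstr\"om certifies a new constraint by a witness that improves any solution violating it while preserving all core constraints. With linear orders, their proof system is equivalent to $\G_1$, the first level of the quantified propositional calculus~$\G$. We ask what happens if the core may be checked one part at a time. We introduce a modular dominance rule, in which two witnesses act on disjoint variables and each block of core constraints chooses its own interleaving of them. The rule involves no quantifiers, only substitutions, gate definitions, and cutting planes derivations. With one block it adds no strength. We prove that with two blocks it makes the system polynomially equivalent to all of~$\G$ for refuting CNF formulas, and that a single application suffices. The construction also gives a simple complete problem for the NP search problems of the theory~$\U$. As a consequence, unless PPA and PPP are contained in PLS, modular derivations that leave the input variables unchanged cannot be translated in polynomial time into ordinary dominance derivations with linear orders that do the same.
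\end{abstract}

\section{Introduction}

Suppose that two pumps run at integer levels $a$ and~$b$, and that we wish to assume without loss of generality that both are switched off. We have two moves, each of which turns one pump down by one level. If the model requires $a\le b$, we can switch off the first pump and then the second without leaving the feasible region. If it requires $b\le a$, the opposite order works. If it requires both, no single move is feasible. The assumption is still justified, because the moves do not interfere. Both orders end in the same state, and each order shows that this state satisfies one of the constraints. In this example we could instead have merged the two moves into one. Can such arguments always be merged efficiently?

The question matters for proof logging, where a solver must justify every assumption of this kind to a checker. The standard format for SAT solving, DRAT (Wetzler, Heule, \& Hunt, 2014), is equivalent to extended resolution (Kiesl, Rebola-Pardo, \& Heule, 2018). To certify general symmetry and dominance breaking, Bogaerts, Gocht, McCreesh, and Nordstr\"om (2023) added the \emph{dominance rule} to the pseudo-Boolean checker VeriPB. This rule verifies one improving move and concludes that the move can be repeated until it no longer applies.

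Bogaerts et al.\ asked how much power this adds, and stressed that any further rules should stay simple and evidently sound. Ko{\l}odziejczyk and Thapen (2024) showed that with linear orders the system is equivalent to~$\G_1$. This is the bottom of the hierarchy $\G_1,\G_2,\ldots$ of fragments of the quantified propositional calculus~$\G$ (Kraj\'{\i}\v{c}ek \& Pudl\'ak, 1990). The fragment $\G_1$ corresponds to reasoning by local search, and the full calculus to reasoning in polynomial space. It is natural to ask how much of this gap can be closed by a rule that still looks like dominance.

\subsection{Our Contribution}

We show that the argument about the pumps closes all of it. In Section~\ref{sec:rule} we turn that argument into a \emph{modular dominance rule}. The rule takes two improving moves, given by circuits on disjoint sets of variables, and a division of the core constraints into blocks. Each block must be preserved under some interleaving of the moves, and different blocks may use different interleavings. With one block the rule is derivable from ordinary dominance. With any number of blocks it is simulated by~$\G$.

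In Section~\ref{sec:sim} we prove the converse, which is our main result. Every $\G$-refutation of a CNF formula can be translated in polynomial time into a cutting planes refutation with extension variables and \emph{one} modular step with \emph{two} blocks (Theorem~\ref{thm:sim}). Thus, with linear orders, one block gives exactly~$\G_1$ and two blocks give exactly~$\G$ (Theorem~\ref{thm:main}). Ordinary dominance with linear orders can therefore simulate modular reasoning if and only if $\G_1$ simulates all of~$\G$. The theorem also limits the search for stronger rules: no rule whose soundness is provable in the polynomial-space theory~$\U$ can shorten modular refutations superpolynomially.

The proof idea is as follows. A $\G$-refutation of a satisfiable formula would let us catch a deterministic evaluator of quantified formulas giving two different values to the same formula. The two evaluations may be exponentially far apart in time. We therefore run the evaluator alongside a delayed copy of itself, so that the evaluations become simultaneous and can be compared by a simple invariant. A program that tries all delays must then see its own outcome change. Two copies of that program, interleaved in two different ways, show that this cannot happen.

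Whether $\G$ is strictly stronger than $\G_1$ for refutations is open, and we do not settle it. For derivations, Section~\ref{sec:search} gives a separation under a standard assumption. We show that the search problem behind the rule is complete for the NP search problems of~$\U$, a class that contains PPA and PPP. The corresponding problem for linear dominance lies in PLS.

\subsection{Relation to Earlier Work}

Anders et al.\ (2025) extended VeriPB to orders with auxiliary variables. Their rule, like the original one, requires each witness to preserve the whole core. Pudl\'ak and Thapen (2026) characterised the fragments $\G_i$ by implicit proofs, and Fleming, Grosser, Pitassi, and Robere (2026) characterised $\G_1$ by provable reductions to local search. Formats that reach~$\G$ are known, but they enrich the language, for instance with function symbols (Skelley, 2004) or dependency quantifiers (Chew \& Peitl, 2025). Complete search problems for $\U$ were found by Ko{\l}odziejczyk, Nguyen, and Thapen (2011) and by Beckmann and Buss (2014, 2017).

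We borrow three ideas. From Ko{\l}odziejczyk and Thapen (2024) we take the use of extension variables to let a witness compute any polynomial-time function, with the proof obligations supplied by bounded arithmetic. Lemma~\ref{lem:insp} is the usual soundness proof for~$\G$, cast as a game in the manner of Pudl\'ak and Buss (1995) and Thapen (2024). Finally, choosing an interleaving to suit the property at hand is familiar from partial-order reduction (Godefroid, 1996) and from self-composition of programs (Barthe, D'Argenio, \& Rezk, 2004; Shemer, Gurfinkel, Shoham, \& Vizel, 2019). The new step is to show that two interleavings capture polynomial-space reasoning.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of Bogaerts et al.\ (2023), restricted to decision problems. A \emph{constraint} is an integer linear inequality over Boolean variables, and clauses are special cases. A \emph{substitution}~$\omega$ maps variables to literals or constants, and $F\rs{\omega}$ is the result of applying it to~$F$. We write $F\vdash F'$ if a cutting planes derivation of $F'$ from $F$ is supplied. For $X=(x_1,\ldots,x_n)$, put $\num(X)=\sum_i 2^{n-i}x_i$.

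A \emph{circuit} is a set of clauses that defines new variables, its \emph{gates}, one after another. Each gate is the conjunction of two earlier literals or constants. Every assignment to the inputs extends uniquely to the gates.

\paragraph{The dominance system.}
A \emph{configuration} $(\cC,\cD,\cO,\vec z)$ consists of core constraints~$\cC$, derived constraints~$\cD$, and a formula $\cO$ that defines a preorder $\preceq$ on assignments through the variables~$\vec z$. A derivation from $F$ begins with $\cC=F$, $\cD=\emptyset$, and the trivial preorder. A constraint $C$ may be added to $\cD$ in three ways:
\begin{itemize}
\item by \emph{implication}, if $\cC\cup\cD\vdash C$;
\item by \emph{redundance} with witness $\omega$, if $\cC\cup\cD\cup\{\neg C\}\vdash(\cC\cup\cD\cup\{C\})\rs{\omega}\cup\cO(\vec z\rs{\omega},\vec z)$;
\item by \emph{dominance} with witness $\omega$, if $\cC\cup\cD\cup\{\neg C\}\vdash\cC\rs{\omega}\cup\cO(\vec z\rs{\omega},\vec z)$ and also $\cC\cup\cD\cup\{\neg C\}\cup\cO(\vec z,\vec z\rs{\omega})\vdash 0\ge1$.
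\end{itemize}
Derived constraints may be deleted or transferred to the core. A core constraint may be deleted if it follows by redundance from the rest of the core, or if $\cD$ is emptied. When $\cD$ is empty, the order may be replaced by any provable preorder. A \emph{refutation} ends with $0\ge1$ in $\cC\cup\cD$. Circuits with fresh gates can be added by redundance, using witnesses that change only the gates.

Call a configuration \emph{valid} if $\cC$ is satisfiable and, for every $\alpha$ satisfying $\cC$, some $\beta\preceq\alpha$ satisfies $\cC\cup\cD$. Bogaerts et al.\ prove that their rules preserve validity. An order is \emph{linear} if it has the form $\sum_i b_iu_i\le\sum_i b_iv_i$. Lexicographic orders are linear.

\paragraph{The calculus $\G$.}
This is the dag-like sequent calculus for quantified Boolean formulas. It has the initial sequents $A\longrightarrow A$, $\,0\longrightarrow{}$, and ${}\longrightarrow1$, and the usual structural, cut, and connective rules. The rules $\exists$-right and $\forall$-left introduce a quantifier from an instance $A(B)$, where $B$ is a formula substituted without capture. The other two quantifier rules use an eigenvariable. A $\G$-\emph{refutation} of $F$ is a proof of $F\longrightarrow{}$. The fragment $\G_i$ uses only $\Sigma^q_i$ and $\Pi^q_i$ formulas.

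One system \emph{p-simulates} another if refutations of CNF formulas in the latter can be translated into the former in polynomial time. Two systems are \emph{p-equivalent} if each p-simulates the other.

\begin{fact}[Ko{\l}odziejczyk \& Thapen, 2024]\label{fact:kt}
The dominance system with linear orders is p-equivalent to~$\G_1$.
\end{fact}

\paragraph{Bounded arithmetic.}
We use the theory $\PV$ for polynomial-time reasoning and the theory $\U$ for polynomial-space reasoning. Kraj\'{\i}\v{c}ek (1995) covers both.

\begin{fact}[Cook, 1975]\label{fact:cook}
Suppose that $\PV$ proves a universal statement about polynomial-time functions. Given the argument lengths in unary, one can construct in polynomial time an extended resolution derivation of its propositional translation from the standard circuits for its terms.
\end{fact}

We will add the extension variables of such a derivation to the circuit at hand. What remains is a resolution derivation, which cutting planes simulates.

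\begin{fact}\label{fact:u}
The theory $\U$ has the following properties.
\begin{enumerate}
\item[(a)] It proves induction for bounded first-order formulas with set parameters. It also proves that the first $2^n$ iterates of a circuit $\{0,1\}^n\to\{0,1\}^n$ on any input are coded by a set (Buss, 1986; Beckmann \& Buss, 2014).
\item[(b)] If it proves the universal closure of a bounded first-order formula, then the quantified propositional translations have $\G$-proofs constructible in polynomial time. In particular, $\G$ p-simulates every proof system whose soundness is provable in~$\U$ (Dowd, 1978; Kraj\'{\i}\v{c}ek \& Takeuti, 1990).
\end{enumerate}
\end{fact}

\section{A Proof System for Modular Dominance}\label{sec:rule}

\subsection{Modular Dominance Rule}

We first describe a move that reads and writes only its own variables.

\begin{definition}[Repair]
A \emph{repair} on a list of variables $X$ consists of a constraint $C_X$ over~$X$, a circuit $\Delta_X$ with inputs~$X$, and a substitution $\omega_X$ with domain~$X$. The values of $\omega_X$ are constants or literals over $X$ and the gates of~$\Delta_X$. We require
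\begin{equation}\label{eq:dec}
\Delta_X\cup\{\neg C_X\}\ \vdash\ \num(X)-\num(X\rs{\omega_X})\ge1\,.
\end{equation}
\end{definition}

A repair defines a map $R_X$ on assignments to~$X$. If $C_X$ holds, $R_X$ does nothing. Otherwise it evaluates $\Delta_X$ and applies~$\omega_X$. By~\eqref{eq:dec}, iterating $R_X$ eventually satisfies~$C_X$.

Now take repairs on disjoint lists $X$ and~$Y$, and write the core as a union of \emph{blocks} $\cC=\cB_1\cup\dots\cup\cB_r$. A variable outside $X\cup Y$ is \emph{private} to a block if it occurs in that block and in no other.

\begin{definition}[Modular dominance rule]\label{def:rule}
A \emph{schedule} for a block $\cB$ consists of
\begin{itemize}
\item a circuit $\Delta\supseteq\Delta_X\cup\Delta_Y$ with fresh gates, whose inputs are among $X$, $Y$, and the variables of~$\cC$;
\item two literals $e_X$ and $e_Y$ of this circuit; and
\item substitutions $\omega'_X$ and $\omega'_Y$ that extend $\omega_X$ and $\omega_Y$ by mapping some private variables of $\cB$ to constants or literals of the circuit,
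\end{itemize}
such that
\begin{subequations}\label{eq:sched}
\begin{align}
\cB\cup\Delta\cup\{e_X\ge1\}&\ \vdash\ \{\neg C_X\}\cup\cB\rs{\omega'_X}\,,\label{eq:sx}\\
\cB\cup\Delta\cup\{e_Y\ge1\}&\ \vdash\ \{\neg C_Y\}\cup\cB\rs{\omega'_Y}\,,\label{eq:sy}\\
\cB\cup\Delta\cup\{\overline e_X\ge1,\ \overline e_Y\ge1\}&\ \vdash\ \{C_X,C_Y\}\,.\label{eq:send}
\end{align}
\end{subequations}
Given a schedule for every block, the \emph{modular dominance rule} takes $(\cC,\emptyset,\cO,\vec z)$ to $(\cC\cup\{C_X,C_Y\},\emptyset,\cO,\vec z)$.
\end{definition}

The literals $e_X$ and $e_Y$ say which repair to apply next. Conditions \eqref{eq:sx} and~\eqref{eq:sy} say that this repair applies and preserves the block. Condition~\eqref{eq:send} says that the schedule does not stop early. All of this can be checked in polynomial time.

\begin{proposition}\label{prop:sound}
The modular dominance rule preserves validity.
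\end{proposition}

\begin{proof}
Since $\cD$ is empty, it suffices to show that the new core is satisfiable. Let $\alpha$ satisfy~$\cC$. Let $a_0$ be its restriction to $X$, put $a_{i+1}=R_X(a_i)$, and let $p$ be least such that $a_p$ satisfies~$C_X$. Define $b_0,b_1,\ldots$ and $q$ in the same way for~$Y$.

Fix a block $\cB$. Call an assignment a \emph{$k$-assignment} if it satisfies $\cB$, differs from $\alpha$ only on $X$, $Y$, and private variables of $\cB$, and restricts to $a_i$ on $X$ and $b_j$ on $Y$ for some $i\le p$ and $j\le q$ with $i+j=k$. Then $\alpha$ is a $0$-assignment.

Take a $k$-assignment with $k<p+q$ and evaluate $\Delta$ on it. It violates $C_X$ or $C_Y$, so by~\eqref{eq:send} one of $e_X$ and $e_Y$ is true, say~$e_X$. By~\eqref{eq:sx} we have $i<p$, and applying $\omega'_X$ preserves~$\cB$. Since $\Delta_X$ reads only~$X$, the new restriction to $X$ is~$a_{i+1}$. We thus have a $(k+1)$-assignment.

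By induction, every block has a $(p+q)$-assignment. These assignments all restrict to $a_p$ and $b_q$, and they agree on every other variable that is not private. Taking each private variable from the assignment for its own block gives a solution of $\cC\cup\{C_X,C_Y\}$.
\end{proof}

\begin{example}
It is essential that neither repair reads the variables of the other. Let $X=(a,c)$ and $Y=(b)$. Let $C_X$ say $a=0$ and $C_Y$ say $b=0$, and take $\omega_X=\{a\mapsto0,c\mapsto b\}$ and $\omega_Y=\{b\mapsto0\}$. The block $\{a\le b,\ a+c\ge1\}$ is preserved if $X$ is repaired first. The block $\{b\le a,\ c\le a\}$ is preserved if $Y$ is repaired first. Both hold when $a=b=1$, but together with $a=0$ they are contradictory.
\end{example}

\subsection{Upper Bounds on the Strength of the Rule}

\begin{proposition}\label{prop:one}
A modular step with one block can be replaced, in polynomial time, by steps of the dominance system that introduce only a linear order.
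\end{proposition}

\begin{proof}
Change to the order that compares $\num(X)+\num(Y)$, and add $\Delta$ to $\cD$ by redundance. Derive $\overline e_X\ge1$ by dominance with witness~$\omega'_X$. Here \eqref{eq:sx} gives $\cC\rs{\omega'_X}$ and $\neg C_X$, and then \eqref{eq:dec} gives both obligations about the order. Derive $\overline e_Y\ge1$ in the same way, and obtain $C_X$ and $C_Y$ from~\eqref{eq:send}. Transfer these two constraints, empty~$\cD$, and restore the old order.
\end{proof}

\begin{proposition}\label{prop:upper}
The calculus $\G$ p-simulates the dominance system with arbitrary preorders and with modular steps having any number of blocks.
\end{proposition}

\begin{proof}
By Fact~\ref{fact:u}(b) it suffices to prove soundness in~$\U$. Assignments to the variables of a given refutation are strings of bounded length, so validity is a bounded first-order formula. Assuming that the input formula is satisfiable, we show by induction that every configuration is valid.

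For the original rules, the arguments of Bogaerts et al.\ (2023, Section~3) use the soundness of cutting planes, the composition of substitutions, and the existence of $\preceq$-minimal elements in nonempty sets defined by bounded formulas. The first two are available in~$\PV$. For the third, bounded induction on $k$ shows that the elements of the set below~$k$, if there are any, include one that is minimal among them.

For the new rule we follow the proof of Proposition~\ref{prop:sound}. By Fact~\ref{fact:u}(a), the sequences $(a_i)$ and $(b_j)$ exist as sets. With these sets as parameters, the existence of $p$ and~$q$, the existence of $k$-assignments, and the gluing of the blocks all follow by bounded first-order induction.
\end{proof}

\section{Simulating $\G$ with Two Blocks}\label{sec:sim}

We prove the converse for derivations, of which refutations are a special case.

\begin{theorem}\label{thm:sim}
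Let $F(\vec x)$ and $H(\vec x,\vec y)$ be CNF formulas, and let $\pi$ be a $\G$-proof of $F\longrightarrow\exists\vec y\,H$. From $\pi$ one can construct in polynomial time a derivation from $F$ that ends with $H\subseteq\cC\cup\cD$. It uses only implication, introduction of gates, transfer, deletion of derived constraints, and one modular step with two blocks. None of its witnesses changes a variable in~$\vec x$.
\end{theorem}

Fix $\pi$, and let $\alpha$ range over assignments to~$\vec x$. Every function and predicate below takes $\pi$ as a hidden argument and is computable in polynomial time. The programs we define run for exponentially many steps, but our lemmas speak only about single steps. Their proofs use case analysis and induction on objects of polynomial size, such as a formula or a list of queries, with hypotheses decidable in polynomial time. Hence \emph{Lemmas \ref{lem:insp}--\ref{lem:inv} are provable in~$\PV$}, under the assumption that $\pi$ is a correct proof.

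\subsection{From Proofs to Queries}

A \emph{sentence} is a quantified Boolean formula without free variables. Its size $|S|$ is its number of nodes. We read $\neg A$ as $A\oplus1$, so that all connectives are binary. Let $\ell\ge3$ bound the size of every formula in~$\pi$.

A sentence $S$ other than a constant has two \emph{children} $S^0,S^1$ and a connective~$\circ$. For $S=A\circ B$ the children are $A$ and~$B$. For $S=\forall v\,A(v)$ or $S=\exists v\,A(v)$ they are $A(0)$ and $A(1)$, and the connective is $\wedge$ or $\vee$, respectively.

An \emph{answer} to $S$ assigns bits $b,b_0,b_1$ to $S,S^0,S^1$ such that $b=b_0\circ b_1$, and $b_i=S^i$ whenever $S^i$ is a constant. Answers need not be truthful. A list of answers has a \emph{clash} if it assigns both $0$ and $1$ to some sentence.

\begin{lemma}\label{lem:insp}
There are a polynomially bounded $m\ge1$ and a deterministic polynomial-time algorithm, the \emph{inspector}, with the following behaviour. On input $\alpha$, it adaptively queries $m$ non-constant sentences of size at most~$\ell$ and outputs an assignment $\beta$ to~$\vec y$. If $\alpha$ satisfies $F$ and the answers have no clash, then $(\alpha,\beta)$ satisfies~$H$.
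\end{lemma}

\begin{proof}
The inspector stops as soon as it sees a clash, and stops at once if $\alpha$ falsifies~$F$. Unused queries are spent on $1\wedge1$. Until a clash occurs, every sentence mentioned in an answer has a unique value $\val(S)$. Constants have their own values and need not be queried. The inspector can enforce two laws, in the sense that a violation leads to a clash within $2\ell$ further queries.

\emph{Law 1: the value of a quantifier-free sentence is its truth value.} If $S$ violates this, query~$S$. Unless there is a clash, one of its children also violates it, and we continue with that child. This descent cannot reach a constant.

\emph{Law 2: if $\val(B)=b$, then $\val(A(B))=\val(A(b))$.} Suppose that $A(v)$ violates this. Then $v$ occurs free in~$A$, and $A$ is not $v$ itself. Query both sentences. They have the same connective, so unless there is a clash, two corresponding children have different values. These children are $A'(B)$ and $A'(b)$ for a smaller formula~$A'$, and we continue with~$A'$.

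The inspector first queries $F$ and $\exists\vec y\,H$, both instantiated by~$\alpha$. By Law~1 the former has value~$1$. Suppose that the latter has value~$1$. Following children of value~$1$ through the quantifiers gives $\beta$ such that $H(\alpha,\beta)$ has value~$1$. By Law~1 it is true, and the inspector outputs~$\beta$.

Otherwise, extend $\alpha$ by zeros to an assignment $\gamma$ to all free variables of~$\pi$. Call a sequent \emph{falsified} if, instantiated by~$\gamma$, its left formulas have value~$1$ and its right formulas have value~$0$. The last sequent is falsified. The inspector moves from a falsified sequent to a falsified premise as follows.
\begin{itemize}
\item A structural rule needs no query. At a cut or a connective rule, it queries the cut formula or the principal formula, and the answer selects a premise.
\item At $\forall$-right it queries the principal formula. Some child $A(c)$ has value~$0$, and it resets the eigenvariable to~$c$. The other formulas are unaffected. The rule $\exists$-left is dual.
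\item At $\exists$-right it queries the principal formula, so that $A(0)$ and $A(1)$ both have value~$0$. It then queries $B$ and $A(B)$, taking $B=0$ if the quantifier is vacuous. By Law~2, $A(B)$ has value~$0$. The rule $\forall$-left is dual.
\end{itemize}
Each move goes to an earlier line, and no initial sequent can be falsified. So in this case a clash appears after polynomially many queries.
\end{proof}

\subsection{Answering Queries in Small Steps}

We evaluate sentences by leftmost reduction. For a constant, put $\red(c)=c$. If $S$ begins with a quantifier, put $\red(S)=S^0\circ S^1$. Otherwise put
\[
\red(A\circ B)=
\begin{cases}
\red(A)\circ B&\text{if $A$ is not a constant,}\\
A\circ\red(B)&\text{if $A$ is a constant and $B$ is not,}\\
\text{the value of }A\circ B&\text{if both are constants.}
\end{cases}
\]
Give variables and constants time $0$ and space~$1$, and define
\begin{align*}
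\tm(A\circ B)&=\tm(A)+\tm(B)+1\,,\\
\tm(Qv\,A)&=2\tm(A)+2\,,\\
\spc(A\circ B)&=1+\max\{\spc(A)+|B|,\ 1+\spc(B)\}\,,\\
\spc(Qv\,A)&=1+\spc(A)+|A|\,.
\end{align*}

\begin{lemma}\label{lem:red}
Every sentence satisfies $\tm(S)\le2^{|S|}-2$ and $|S|\le\spc(S)\le|S|^2$. If $S$ is not a constant, then $\tm(\red(S))=\tm(S)-1$ and $\spc(\red(S))\le\spc(S)$.
\end{lemma}

\begin{proof}
Use induction on the formula, noting that substituting a constant for a variable changes none of the three measures. For the last inequality, observe that $\spc(Qv\,A)=\spc(A\circ A)$ and that $\spc(c\circ B)=2+\spc(B)$ for a constant~$c$.
\end{proof}

We now define a program, the \emph{evaluator}, which answers the inspector's queries. Its state consists of a clock and $m$ triples of registers $(r_k,r_k^0,r_k^1)$. A register is either \emph{idle} or has a \emph{header} and a \emph{content}. To \emph{start} a register on $S$ is to give it content $S$ and header $(S,\tau)$, where $\tau$ is the current clock value. Headers never change. In the state $\init$, the clock is $0$ and all registers are idle. A state is \emph{final} if all $3m$ registers hold constants.

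The step function $N_\alpha$ fixes final states. On other states it does the following, in order.
\begin{enumerate}
\item Increase the clock by one, and apply $\red$ to the content of every started register.
\item If all started registers hold constants and some triple is idle, take the first idle triple~$k$. Start $r_k$ on the inspector's $k$th query, using the earlier triples as answers.
\item Let $k$ be the last triple in use. If $r_k$ holds $A\circ B$ and $r_k^0$ is idle, start $r^0_k$ on~$A$.
\item If $r_k$ holds $c\circ B$ with $c$ a constant and $r_k^1$ is idle, start $r^1_k$ on~$B$.
\end{enumerate}
Thus every register evolves on its own once started. The registers for the children are started just when the parent begins to work on them. For a query $S$ with connective~$\circ$, the contents of the triple have one of four shapes, where $c$ and $d$ are constants.
\[
\begin{array}{c|ccc|l}
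\text{shape}&r_k&r_k^0&r_k^1&\\ \hline
0&S&\text{idle}&\text{idle}&S\text{ begins with a quantifier}\\
1&A\circ S^1&A&\text{idle}&A\text{ is not a constant}\\
2&c\circ B&c&B&\\
3&\text{value of }c\circ d&c&d&
\end{array}
\]

Call a state \emph{good} for $\alpha$ if it is $\init$ or if the following conditions hold for some $k\le m$.
\begin{itemize}
\item Exactly the first $k$ triples are in use. Their headers carry the inspector's successive queries and the children of these queries.
\item The first $k-1$ triples have shape~3. Triple $k$ has one of the four shapes, and has shape~3 only if $k=m$.
\item Every content has space at most~$\ell^2$. A register started on a constant holds that constant. Every header time lies between $1$ and the clock value.
\item The clock value plus the time of the content of $r_k$ is at most $k2^\ell$.
\end{itemize}
We encode good states uniquely by strings of one fixed polynomial length, and let $N_\alpha$ fix all other strings. Put $T=m2^\ell$.

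A good final state $s$ records answers to all $m$ queries. Write $\out(s)$ for the resulting output of the inspector. We say that $s$ has a \emph{clash of gap}~$\delta\ge0$ if two registers have headers $(S,\tau+\delta)$ and $(S,\tau)$ but different contents.

\begin{lemma}\label{lem:eval}
Let $s$ be good for~$\alpha$.
\begin{enumerate}
\item[(a)] The state $N_\alpha(s)$ is good.
\item[(b)] We have $\clk(s)\le T$, and $\clk(s)<T$ unless $s$ is final.
\item[(c)] If $\alpha$ satisfies $F$, and $s$ is final and has no clash, then $(\alpha,\out(s))$ satisfies~$H$.
\end{enumerate}
\end{lemma}

\begin{proof}
A newly started triple has shape 0, 1, or~2. By the definition of $\red$, shapes 0 and~1 pass to shape 1 or~2, and shape~2 passes to shape 2 or~3. When shape~3 is reached, the next triple, if there is one, starts in the same step. The bounds on space and time are preserved by Lemma~\ref{lem:red}, since each new query has time at most $2^\ell-2$. This proves~(a).

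Part (b) follows from the last condition on good states, since a non-constant sentence has positive time. Part~(c) is Lemma~\ref{lem:insp}.
\end{proof}

\subsection{Running the Evaluator with a Delay}

Consider two copies $u$ and $v$ of the evaluator, where $v$ begins $\delta$ steps after~$u$. For $0\le\delta\le T$ and $0\le t\le2T$, let $\Lag_\alpha(\delta,t,u,v)$ be the conjunction of the following conditions.
\begin{enumerate}
\item[(L1)] Both $u$ and $v$ are good for $\alpha$.
\item[(L2)] We have $\clk(u)\le t$ and $\clk(v)\le\max\{0,t-\delta\}$. Each inequality is an equality unless the state in question is final.
\item[(L3)] If a register of $u$ has header $(S,\tau+\delta)$ and a register of $v$ has header $(S,\tau)$, then their contents are equal.
\end{enumerate}

\begin{lemma}\label{lem:lag}
The predicate $\Lag_\alpha$ has the following properties.
\begin{enumerate}
\item[(a)] It holds for $(\delta,0,\init,\init)$.
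\item[(b)] If it holds for $(\delta,t,u,v)$ with $t<2T$, then it holds for $(\delta,t+1,N_\alpha(u),v')$. Here $v'=N_\alpha(v)$ if $t\ge\delta$, and $v'=v$ otherwise.
\item[(c)] If it holds for $(\delta,2T,u,v)$, then $u$ and $v$ are final. If moreover $u=v$, then $u$ has no clash of gap~$\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate. In~(b), only (L3) needs an argument. Take registers of $N_\alpha(u)$ and $v'$ with headers $(S,\tau+\delta)$ and $(S,\tau)$. Since $1\le\tau\le\clk(v')$, we have $t\ge\delta$ and $\tau+\delta\le t+1$.

If $\tau+\delta=t+1$, then by (L2) neither register was started earlier, so both hold~$S$. If $\tau+\delta\le t$, then neither was started in this step, since the header times would then be $t+1$ and $t+1-\delta$. So their contents were equal before the step, and $\red$ has been applied to both. This includes the case of a final state, whose contents are fixed by~$\red$.

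For (c), a state that was not final would have clock value at least $2T-\delta\ge T$, contrary to Lemma~\ref{lem:eval}(b). The second claim is~(L3).
\end{proof}

\subsection{Trying All Delays}

The next program, the \emph{sweep}, performs the delayed run for $\delta=0,1,\ldots,T$. We call each such run a \emph{round}. The sweep remembers the outcome $o$ of round~$0$ and halts early if a later round ends differently.

Its state is a tuple $\xi=(h,\delta,t,\alpha,u,v,o)$. The state is \emph{running} if $h=1$ and \emph{halted} if $h=0$. The initial state is
\[
\start(\alpha)=(1,0,0,\alpha,\init,\init,\init)\,.
\]
The step function $M$ fixes halted states and acts on running states as follows.
\begin{itemize}
\item If $t<2T$, apply $N_\alpha$ to~$u$, apply it to $v$ if $t\ge\delta$, and increase~$t$ by one.
\item If $t\ge2T$, first set $o:=u$ in case $\delta=0$. Then set $h:=0$ if $(u,v)\ne(o,o)$ or $\delta\ge T$. Otherwise increase $\delta$ by one, set $t:=0$, and reset $u$ and $v$ to~$\init$.
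\end{itemize}
Encode states by $n$-bit strings whose leading fields are $h$ and the bitwise complements of $\delta$ and~$t$, in this order. The two counter fields are wide enough to hold~$2T$. Then
\begin{equation}\label{eq:Mdec}
\num(M(\xi))<\num(\xi)\qquad\text{for every $n$-bit string $\xi$ with $h=1$.}
\end{equation}

Call $\xi$ \emph{regular} for $\alpha$ if its input field is $\alpha$, its counters satisfy $\delta\le T$ and $t\le2T$, and the following conditions hold.
\begin{enumerate}
\item[(R1)] $\Lag_\alpha(\delta,t,u,v)$ holds, and $u=v$ if $\delta=0$.
\item[(R2)] If $\delta>0$, then $o$ is good and final and has no clash of gap less than~$\delta$.
\item[(R3)] If $\xi$ is halted, then $\delta>0$, and either $(u,v)\neq(o,o)$ or $o$ has no clash.
\end{enumerate}

\begin{lemma}\label{lem:sweep}
The state $\start(\alpha)$ is regular, and $M$ preserves regularity.
\end{lemma}

\begin{proof}
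Parts (a) and (b) of Lemma~\ref{lem:lag} cover the beginning of a round and the steps within it. At the end of round~$0$ we have $u=v$, so the sweep records this final state as $o$ and continues. Whenever round $\delta$ ends with $(u,v)=(o,o)$, Lemma~\ref{lem:lag}(c) shows that $o$ has no clash of gap~$\delta$. This gives (R2) for the next round. If $\delta=T$, it also gives~(R3), because all gaps are less than~$T$.
\end{proof}

The evaluator is deterministic, so the sweep never really halts early. It remains to certify this with two blocks.

\subsection{Two Invariants for Two Copies of the Sweep}

An \emph{invariant} is a polynomial-time predicate $I(\xi,\eta)$ together with a polynomial-time \emph{scheduler}. Whenever $I(\xi,\eta)$ holds and some component is running, the scheduler must name a running component such that applying $M$ to it preserves~$I$. If both components are halted, it names neither.

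\begin{lemma}\label{lem:inv}
There are invariants $\Diag$ and $\Shift_\alpha$, both true of $(\start(\alpha),\start(\alpha))$, with the following properties.
\begin{enumerate}
\item[(a)] If $\Diag(\xi,\eta)$ holds and both components are halted, then $\xi=\eta$.
\item[(b)] If $\alpha$ satisfies $F$, $\Shift_\alpha(\xi,\xi)$ holds, and $\xi$ is halted, then $(\alpha,\out(o_\xi))$ satisfies~$H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Diag(\xi,\eta)$ say that either $\xi=\eta$, or $\eta$ is running and $\xi=M(\eta)$. Its scheduler advances $\xi$ in the first case and $\eta$ in the second. This is an invariant satisfying~(a).

The second invariant keeps $\xi$ one whole round ahead of~$\eta$. We indicate fields by subscripts. Call a pair \emph{aligned} if both components are running and
\[
\delta_\xi=\delta_\eta+1,\qquad t_\xi=t_\eta,\qquad u_\xi=u_\eta,\qquad
v_\eta=\begin{cases}v_\xi&\text{if }t_\eta\le\delta_\eta\,,\\ N_\alpha(v_\xi)&\text{if }t_\eta>\delta_\eta\,.\end{cases}
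\]
Call it \emph{settled} if at least one of the following holds:
\begin{enumerate}
\item[(S1)] $\delta_\xi>0$ and $o_\xi$ has no clash;
\item[(S2)] $\eta$ is halted and $\delta_\xi>\delta_\eta$;
\item[(S3)] $\delta_\xi>0$, $\delta_\eta>0$, and $o_\xi\ne o_\eta$.
\end{enumerate}
A settled pair stays settled when either component advances, since $\delta$ never decreases and $o$ is fixed after round~$0$.

\emph{Claim.} If $\xi$ and $\eta$ are regular and $(\xi,\eta)$ is aligned, then $(M(\xi),M(\eta))$ is aligned or settled.

Write $t=t_\eta$ and $\delta=\delta_\eta$. Suppose first that $t<2T$. Both copies apply $N_\alpha$ to~$u$. If $t<\delta$, neither changes~$v$. If $t=\delta$, only $\eta$ does. If $t>\delta$, both do. In each case the pair remains aligned.

Suppose next that $t=2T$. By Lemma~\ref{lem:lag}(c), $v_\xi$ is final, so $N_\alpha(v_\xi)=v_\xi$. Hence the two copies end their rounds with the same pair $(u,v)$. There are three cases.
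\begin{itemize}
\item If $\eta$ halts, then (S2) holds.
\item If neither halts, both begin new rounds, and the pair is aligned.
\item If only $\xi$ halts, then $(u,v)=(o',o')$, where $o'$ is the last field of~$M(\eta)$. By (R3) for $M(\xi)$, either $o_\xi$ has no clash or $o_\xi\ne o'$. So (S1) or (S3) holds.
\end{itemize}
This proves the claim.

Let $\Shift_\alpha(\xi,\eta)$ say that both components are regular for $\alpha$ and that one of the following cases applies. The scheduler acts according to the first case that does.
\begin{enumerate}
\item The pair is settled. Advance the first running component, if there is one.
\item We have $\delta_\xi=0$ and $\eta=\start(\alpha)$. Advance~$\xi$, which is running by~(R3).
\item The pair is aligned. Advance~$\xi$.
\item The component $\eta$ is running, and $(\xi,M(\eta))$ is aligned or settled. Advance~$\eta$.
\end{enumerate}
The initial pair is in case~2, and Lemma~\ref{lem:sweep} preserves regularity. Case~1 leads to case~1. Case~2 leads to case~2, or to case~3 when $\xi$ enters round~$1$. Case~3 leads to case~4 by the claim, and case~4 leads to case 1 or~3. Hence $\Shift_\alpha$ is an invariant.

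For (b), a pair of halted states can only be in case~1. If the states are equal, then (S2) and (S3) fail, so (S1) holds. Now apply (R2) and Lemma~\ref{lem:eval}(c).
\end{proof}

\subsection{Assembling the Derivation}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
We apply Fact~\ref{fact:cook} with the bits of $\pi$ fixed to constants. The assumption that $\pi$ is correct is then discharged by evaluating a circuit on constants. As usual, short derivations connect the clauses of $F$ and $H$ with the circuits that evaluate them.

\emph{The repairs.} Let $X$ and $Y$ be lists of $n$ fresh variables. Let $C_X$ say that the first bit of $X$ is~$0$. Let $\Delta_X$ compute $M(X)$ in gates $x'_1,\ldots,x'_n$, and let $\omega_X$ map the $i$th variable $X_i$ of $X$ to~$x'_i$.

To derive~\eqref{eq:dec}, add gates $p_i$ saying that $X$ and $M(X)$ agree on their first $i$ bits, with $p_0=1$. From $\neg C_X$, Fact~\ref{fact:cook} applied to~\eqref{eq:Mdec} yields $\overline p_n\ge1$ and clauses expressing
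\begin{equation}\label{eq:local}
X_i-x'_i+p_i-2p_{i-1}\ge-1\qquad(1\le i\le n)\,.
\end{equation}
Each of these inequalities has four variables, so it follows from its clauses in constant size. Put $L_i=\sum_{j\le i}2^{i-j}(X_j-x'_j)$. Adding \eqref{eq:local} to twice $L_{i-1}+p_{i-1}\ge1$ gives $L_i+p_i\ge1$. Starting from $p_0\ge1$, we reach $L_n\ge1$, which is~\eqref{eq:dec}. The repair on $Y$ is a copy of this one.

\emph{The blocks.} Let $\Gamma_1$ and $\Gamma_2$ be circuits with disjoint fresh gates that compute $\Diag(X,Y)$ and $\Shift_{\vec x}(X,Y)$, with outputs $g_1$ and~$g_2$. Put
\[
\cB_1=\Gamma_1\cup\{g_1\ge1\}\,,\qquad \cB_2=F\cup\Gamma_2\cup\{g_2\ge1\}\,.
\]
The derivation first introduces $X$ and $Y$ as gates equal to $\start(\vec x)$. It then introduces $\Gamma_1$ and $\Gamma_2$, and derives $g_1\ge1$ and $g_2\ge1$ by Lemma~\ref{lem:inv} and Fact~\ref{fact:cook}. Next it transfers the constraints of the two blocks to the core and empties~$\cD$. In particular, it discards the definitions of $X$ and~$Y$. The core is now $\cB_1\cup\cB_2$, and the gates of $\Gamma_j$ are private to~$\cB_j$.

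\emph{The schedules.} For $\cB_j$, let $\Delta$ contain $\Delta_X$, $\Delta_Y$, and a circuit for the scheduler with outputs $e_X$ and~$e_Y$. Let it also contain two fresh copies of~$\Gamma_j$, one applied to $(M(X),Y)$ and one to $(X,M(Y))$. The substitution $\omega'_X$ maps the gates of $\Gamma_j$ to those of the first copy, and $\omega'_Y$ maps them to those of the second.

Both substitutions fix~$F$ and take $\Gamma_j$ to a subset of~$\Delta$. What remains of~\eqref{eq:sched} says exactly that the predicate and its scheduler form an invariant. So Lemma~\ref{lem:inv} and Fact~\ref{fact:cook} supply these derivations, once their extension variables are added to~$\Delta$.

\emph{The conclusion.} One modular step now adds $C_X$ and~$C_Y$. The core then says that $X$ and $Y$ are halted and satisfy both invariants. Introduce $\vec y$ as the outputs of a circuit computing $\out(o_X)$. By Lemma~\ref{lem:inv}(a) and~(b), Fact~\ref{fact:cook} yields the clauses of $H(\vec x,\vec y)$. No witness has changed~$\vec x$.
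\end{proof}

\begin{theorem}\label{thm:main}
For refuting CNF formulas, the following hold.
\begin{enumerate}
\item[(a)] The dominance system with linear orders and one-block modular steps is p-equivalent to~$\G_1$.
\item[(b)] The dominance system with two-block modular steps is p-equivalent to~$\G$. This remains true if only one modular step and only the trivial order are allowed. It also remains true if arbitrary preorders and any number of blocks are allowed.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Fact~\ref{fact:kt} and Proposition~\ref{prop:one}. For~(b), one direction is Proposition~\ref{prop:upper}. For the other, weaken a $\G$-refutation to a proof of $F\longrightarrow0$. Then apply Theorem~\ref{thm:sim} with $\vec y$ empty and $H$ consisting of the empty clause.
\end{proof}

By Fact~\ref{fact:u}(b), the modular system therefore p-simulates every proof system whose soundness is provable in~$\U$.

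\section{Search Problems and Derivations}\label{sec:search}

A solver that reformulates its input needs derivations of new constraints, and not only refutations. For derivations we can base a separation on a computational assumption. We first isolate the search problem behind our rule.

\begin{definition}
An instance of \textsc{Race} consists of a circuit $M\colon\{0,1\}^n\to\{0,1\}^n$, a circuit $I$ on pairs of $n$-bit strings, and a string~$s$. A string $\xi$ is \emph{running} if $\num(M(\xi))<\num(\xi)$, and \emph{halted} otherwise. A \emph{move} applies $M$ to one running component of a pair. A solution is a pair $(\xi,\eta)$ such that
\begin{enumerate}
\item $\xi=\eta=s$ and $I(s,s)$ fails; or
\item $I(\xi,\eta)$ holds and a move is possible, but no move preserves~$I$; or
\item $I(\xi,\eta)$ holds, $\xi=\eta$, and $\xi$ is halted.
\end{enumerate}
\end{definition}

The analogous problem with one component and a unary predicate is the standard complete problem for PLS.

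\begin{theorem}\label{thm:race}
\textsc{Race} is provably total in $\U$, and every NP search problem provably total in $\U$ is many-one reducible to it.
\end{theorem}

\begin{proof}
Suppose that there is no solution of type 1 or~2. The induction from Proposition~\ref{prop:sound} shows that $I(a,a)$ holds, where $a$ is the first halted iterate of~$s$. This is a solution of type~3. The argument formalises in $\U$ as in Proposition~\ref{prop:upper}.

Conversely, take a search problem that is provably total in $\U$, and an instance~$\alpha$. Let the CNF formula $H(\vec x,\vec y)$ express its solution relation at this input length, with the gates of the verifier included in~$\vec y$. Fact~\ref{fact:u}(b) gives in polynomial time a $\G$-proof of $\exists\vec y\,H$. Apply Section~\ref{sec:sim} with $F$ empty. Use the resulting function~$M$, put $s=\start(\alpha)$, and let
\[
I(\xi,\eta)\iff\Shift_\alpha(\xi,\eta)\ \text{ and }\ (\alpha,\out(o_\xi))\text{ falsifies }H\,.
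\]
Here $\out$ is taken to be zero on states that are not good and final.

By Lemma~\ref{lem:inv}(b), there is no solution of type~3. In a solution of type~1, $\out(o_\xi)$ satisfies~$H$. In a solution of type~2, the scheduler's move preserves $\Shift_\alpha$ but not~$I$, so $\out(o_{M(\xi)})$ satisfies~$H$.
\end{proof}

This class is the class of the Frege consistency problem (Beckmann \& Buss, 2017), and it contains PPA and PPP (Thapen, 2024). Call a derivation of $H(\vec x,\vec y)$ from $F(\vec x)$ \emph{conservative} if none of its witnesses changes a variable in~$\vec x$.

\begin{corollary}
Suppose that conservative derivations with one two-block modular step can be translated in polynomial time into conservative derivations of the same formula in the dominance system with linear orders. Then every NP search problem provably total in $\U$ is in PLS. In particular, PPA and PPP are contained in PLS.
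\end{corollary}

\begin{proof}
Consider the following task. Given a conservative linear dominance derivation of $H$ from $F$ and an assignment $\alpha$ satisfying~$F$, extend $\alpha$ to a solution of~$H$.

We claim that the theory $\mathrm S^2_2$ proves that this task always has a solution. Restrict attention to assignments that agree with $\alpha$ on~$\vec x$. Validity is then a $\Pi^b_2$ formula, and we use length induction along the derivation. Only dominance steps need more than the composition of assignments with witnesses. For such a step, choose a solution of $\cC$ that minimises the linear function defining the order. By validity, some solution of $\cC\cup\cD$ attains the same minimum, and this solution must satisfy the new constraint. This proves the claim.

The theory $\mathrm S^2_2$ is $\forall\Sigma^b_2$-conservative over $\mathrm T^1_2$ (Buss, 1990), and the NP search problems of $\mathrm T^1_2$ are in PLS (Buss \& Kraj\'{\i}\v{c}ek, 1994). So the task is in PLS. By Fact~\ref{fact:u}(b), Theorem~\ref{thm:sim}, and the assumed translation, every NP search problem provably total in $\U$ reduces to it.
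\end{proof}

\section{Conclusion}

Ordinary dominance asks for one sequence of moves that works for every core constraint. We have shown that letting each of two blocks choose its own interleaving of two independent moves raises the strength of the linear dominance system from $\G_1$ to~$\G$. The checker still handles only constraints, substitutions, and cutting planes derivations.

Our results concern decision problems and polynomial simulations. We have not implemented the rule, and the translation of $\G$-proofs is not meant to be practical. It would be interesting to know whether solvers can use modular steps directly, for instance when loosely coupled subproblems are simplified separately.

On the theoretical side, our two schedules switch between the repairs exponentially often. We do not know the exact strength of the rule when the number of switches is bounded, or whether some natural restriction gives exactly~$\G_i$ for $i\ge2$. We also do not know what remains of Theorem~\ref{thm:main} if each move must apply a syntactic symmetry of the input formula.

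\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{1pt}}
\small
\item Anders, M., Bogaerts, B., Bog{\o}, B., Gontier, A., Koops, W., McCreesh, C., Myreen, M.~O., Nordstr\"om, J., Oertel, A., Rebola-Pardo, A., \& Tan, Y.~K. (2025). Faster certified symmetry breaking using orders with auxiliary variables. arXiv:2511.16637.
\item Barthe, G., D'Argenio, P.~R., \& Rezk, T. (2004). Secure information flow by self-composition. In \emph{Proc.\ CSFW}.
\item Beckmann, A., \& Buss, S.~R. (2014). Improved witnessing and local improvement principles for second-order bounded arithmetic. \emph{ACM Transactions on Computational Logic}, 15(1).
\item Beckmann, A., \& Buss, S.~R. (2017). The NP search problems of Frege and extended Frege proofs. \emph{ACM Transactions on Computational Logic}, 18(2).
\item Bogaerts, B., Gocht, S., McCreesh, C., \& Nordstr\"om, J. (2023). Certified dominance and symmetry breaking for combinatorial optimisation. \emph{Journal of Artificial Intelligence Research}, 77, 1539--1589.
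\item Buss, S.~R. (1986). \emph{Bounded Arithmetic}. Bibliopolis.
\item Buss, S.~R. (1990). Axiomatizations and conservation results for fragments of bounded arithmetic. In \emph{Logic and Computation}, Contemporary Mathematics 106.
\item Buss, S.~R., \& Kraj\'{\i}\v{c}ek, J. (1994). An application of Boolean complexity to separation problems in bounded arithmetic. \emph{Proceedings of the London Mathematical Society}, 69, 1--21.
\item Chew, L., \& Peitl, T. (2025). Better extension variables in DQBF via independence. In \emph{Proc.\ SAT}.
\item Cook, S.~A. (1975). Feasibly constructive proofs and the propositional calculus. In \emph{Proc.\ STOC}.
\item Dowd, M. (1978). Propositional representation of arithmetic proofs. In \emph{Proc.\ STOC}.
\item Fleming, N., Grosser, S., Pitassi, T., \& Robere, R. (2026). Provable reductions in TFNP. arXiv:2606.27931.
\item Godefroid, P. (1996). \emph{Partial-Order Methods for the Verification of Concurrent Systems}. Springer.
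\item Kiesl, B., Rebola-Pardo, A., \& Heule, M.~J.~H. (2018). Extended resolution simulates DRAT. In \emph{Proc.\ IJCAR}.
\item Ko{\l}odziejczyk, L.~A., Nguyen, P., \& Thapen, N. (2011). The provably total NP search problems of weak second order bounded arithmetic. \emph{Annals of Pure and Applied Logic}, 162(6).
\item Ko{\l}odziejczyk, L.~A., \& Thapen, N. (2024). The strength of the dominance rule. In \emph{Proc.\ SAT}. arXiv:2406.13657.
\item Kraj\'{\i}\v{c}ek, J. (1995). \emph{Bounded Arithmetic, Propositional Logic, and Complexity Theory}. Cambridge University Press.
\item Kraj\'{\i}\v{c}ek, J., \& Pudl\'ak, P. (1990). Quantified propositional calculi and fragments of bounded arithmetic. \emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik}, 36, 29--46.
\item Kraj\'{\i}\v{c}ek, J., \& Takeuti, G. (1990). On bounded $\Sigma^1_1$ polynomial induction. In \emph{Feasible Mathematics}. Birkh\"auser.
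\item Pudl\'ak, P., \& Buss, S.~R. (1995). How to lie without being (easily) convicted and the lengths of proofs in propositional calculus. In \emph{Proc.\ CSL '94}.
\item Pudl\'ak, P., \& Thapen, N. (2026). Quantified propositional calculi and narrow implicit proofs. arXiv:2606.10535.
\item Shemer, R., Gurfinkel, A., Shoham, S., \& Vizel, Y. (2019). Property directed self composition. In \emph{Proc.\ CAV}.
\item Skelley, A. (2004). Propositional PSPACE reasoning with Boolean programs versus quantified Boolean formulas. In \emph{Proc.\ ICALP}.
\item Thapen, N. (2024). How to fit large complexity classes into TFNP. arXiv:2412.09984.
\item Wetzler, N., Heule, M.~J.~H., \& Hunt, W.~A., Jr. (2014). DRAT-trim: Efficient checking and trimming using expressive clausal proofs. In \emph{Proc.\ SAT}.
\end{list}

\end{document}
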